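\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}

\title{\bf A short existence proof for the optimal boundary control of weak solutions of the Ginzburg-Landau system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Botelho and Barros on the existence of an optimal boundary control for the Ginzburg-Landau system in an applied magnetic field. The sample is a Lipschitz domain inside a bounded convex domain of $\mathbb{R}^3$, and the cost penalizes both the control and the gradient of the order parameter. The proof needs one a priori estimate, the Friedrichs inequality and the Rellich-Kondrashov theorem. It uses no nonlinear existence theorem and no bound on second derivatives. As in the original proof, the equations are taken in the weak sense, which includes the natural boundary condition for the magnetic field. A separate example shows that this condition cannot be omitted.
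\end{abstract}

\section{Introduction}

The aim of this note is to simplify the proof of an existence theorem of Botelho and Barros \cite{BB} in the optimal control of superconductors.

We begin with the model. In the Ginzburg-Landau theory, a sample $\Omega\subset\mathbb{R}^3$ in an applied field $\B_0$ is described by a complex order parameter $\phi$ on $\Omega$ and a magnetic potential $\A$, defined here on a larger domain $\Omega_1$. In terms of the physical constants $\hbar,m,c>0$ and $e\neq0$, put
$$q=\frac{2e}{c},\qquad \kappa=\frac{2\pi}{m},\qquad D_\A\phi=i\hbar\nabla\phi+q\A\phi .$$
Equilibrium states are the critical points of the energy
\begin{equation}\label{energy}
\frac1\kappa\int_{\Omega_1}|\curl\A-\B_0|^2\,dx+\int_\Omega\Big(|D_\A\phi|^2+m\alpha|\phi|^4-2m\beta|\phi|^2\Big)\,dx,
\end{equation}
where $\alpha,\beta$ are material parameters. The supercurrent is
\begin{equation}\label{current}
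\tilde J=-\frac{ie\hbar}{2m}(\phi^*\nabla\phi-\phi\nabla\phi^*)-\frac{2e^2}{mc}|\phi|^2\A
=-\frac em\operatorname{Re}(\phi^*D_\A\phi).
\end{equation}
In the control problem, one acts on the boundary flux $u=D_\A\phi\cdot\bn$ in order to bring $|\phi|^2$ close to a prescribed density.

For the variational theory of the model we refer to Du, Gunzburger and Peterson \cite{DGP}. Optimal Neumann controls for a scalar version were obtained by Gunzburger, Hou and Svobodny \cite{GHS}. The theorem considered here is \cite[Theorem 2.1]{BB}, and the original proof is the only earlier one we know. From it we keep the direct method, the use of $\A$ as a test function and the Friedrichs inequality. We simplify each of its three stages.
\begin{enumerate}
\item In \cite{BB}, an admissible triple comes from a separate existence theorem for the nonlinear system. We take the normal state $\phi=0$, for which the Riesz representation theorem suffices.
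\item In \cite{BB}, the potential is bounded through the H\"older and Sobolev inequalities and two arguments by contradiction. We let the positive term $|\A\phi|^2$ absorb the rest of the current, which bounds $\curl\A$ explicitly in one step.
\item In \cite{BB}, the passage to the limit involves a bound on $\nabla^2\phi$, nine separate limits and a further argument for the boundary condition. We leave $D_\A\phi$ unexpanded. Every term then pairs a weakly convergent factor with a strongly convergent one, and the boundary condition requires no extra work.
\end{enumerate}
The ingredients are classical. Normal states and a priori estimates for the system appear, for instance, in \cite{GP}. The weak convergence of $D_\A\phi$ is familiar from the construction of energy minimizers; see \cite{DGP} and \cite[Section 2]{B20}.

\section{The existence result for the optimal control problem}

Throughout, $\Omega$ and $\Omega_1$ are bounded Lipschitz domains in $\mathbb{R}^3$, with $\Omega_1$ convex and $\overline\Omega\subset\Omega_1$. The data are $\alpha,\beta\in\mathbb{R}$, $\B_0\in L^2(\Omega_1;\mathbb{R}^3)$ and $\phi_d\in L^4(\Omega;\mathbb{C})$. We write $\langle f,g\rangle_S=\operatorname{Re}\int_S f\cdot g^*$, denote by $\|\cdot\|_S$ the norm of $L^2(S)$, and set
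$$X=\{\bv\in W^{1,2}(\Omega_1;\mathbb{R}^3):\ \dv\bv=0\text{ in }\Omega_1,\ \ \bv\cdot\bn=0\text{ on }\partial\Omega_1\}.$$
This is a closed subspace of $W^{1,2}(\Omega_1;\mathbb{R}^3)$.

The state $(\phi,\A)\in W^{1,2}(\Omega;\mathbb{C})\times X$ and the control $u\in L^2(\partial\Omega;\mathbb{C})$ are related by
\begin{equation}\label{S1}
\begin{cases}
\frac1{2m}\left(-i\hbar\nabla-\frac{2e}{c}\A\right)^2\phi+\alpha|\phi|^2\phi-\beta\phi=0&\text{in }\Omega,\\
D_\A\phi\cdot\bn=u&\text{on }\partial\Omega,
\end{cases}
\end{equation}
and
\begin{equation}\label{S2}
\curl\curl\A=
\begin{cases}
\curl\B_0+\frac{4\pi}{c}\tilde J&\text{in }\Omega,\\
\curl\B_0&\text{in }\Omega_1\setminus\Omega.
\end{cases}
\end{equation}
These equations are understood in the usual weak sense. By Green's formula and \eqref{current}, this means that
\begin{align}
\langle D_\A\phi,D_\A\psi\rangle_\Omega+2m\langle\alpha|\phi|^2-\beta,\phi^*\psi\rangle_\Omega+\langle i\hbar u,\psi\rangle_{\partial\Omega}&=0,\label{W1}\\
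\langle\curl\A-\B_0,\curl\bv\rangle_{\Omega_1}+\kappa\langle D_\A\phi,q\bv\phi\rangle_\Omega&=0\label{W2}
\end{align}
for all $\psi\in W^{1,2}(\Omega;\mathbb{C})$ and $\bv\in W^{1,2}(\Omega_1;\mathbb{R}^3)$.

Equation \eqref{W2} contains the natural condition $(\curl\A-\B_0)\times\bn=0$ on $\partial\Omega_1$. This condition is not displayed in \cite{BB}, but it is implicit there: identity (7) of that paper is exactly \eqref{W2} with $\bv=\A$, with no boundary term. Proposition \ref{example} shows that the theorem is false without it.

We use two standard facts, as does \cite{BB}.
\begin{itemize}
\item[(R)] \emph{Rellich-Kondrashov theorem} \cite{AF}. On a bounded Lipschitz domain in $\mathbb{R}^3$, the embedding $W^{1,2}\subset L^4$ is compact.
\item[(F)] \emph{Friedrichs inequality on a bounded convex domain} (\cite[Theorem 2.17]{ABDG}; see \cite[Lemma 3 and Theorem 6]{P}). If $\bv$ and $\curl\bv$ belong to $L^2(\Omega_1;\mathbb{R}^3)$ and $\bv$ is orthogonal to $\nabla W^{1,2}(\Omega_1)$, then $\bv\in X$. Moreover, $\|\bv\|_{W^{1,2}}\le C\|\curl\bv\|_{\Omega_1}$ for all $\bv\in X$, with $C=C(\Omega_1)$.
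\end{itemize}

\begin{thm}[Botelho and Barros]\label{main}
In the setting above, let $\varepsilon,K_1,K_2>0$, and let $\mathcal{C}$ be the set of triples $(\phi,\A,u)\in W^{1,2}(\Omega;\mathbb{C})\times X\times L^2(\partial\Omega;\mathbb{C})$ that solve \eqref{S1}--\eqref{S2} in the weak sense \eqref{W1}--\eqref{W2}. Then $\mathcal{C}$ is nonempty, and
$$J(\phi,\A,u)=\frac\varepsilon2\|\nabla\phi\|_\Omega^2+K_1\big\||\phi|^2-|\phi_d|^2\big\|_\Omega^2+K_2\|u\|_{\partial\Omega}^2$$
attains its minimum on $\mathcal{C}$.
\end{thm}

\begin{proof}
\emph{Step 1: an admissible triple.} By (F) and the Riesz representation theorem, some $\A\in X$ satisfies $\langle\curl\A-\B_0,\curl\bv\rangle_{\Omega_1}=0$ for all $\bv\in X$. The same then holds for all $\bv\in W^{1,2}(\Omega_1;\mathbb{R}^3)$: by (F), subtracting from $\bv$ its $L^2$ projection onto the closed subspace $\nabla W^{1,2}(\Omega_1)$ leaves an element of $X$ with the same curl. Hence $(0,\A,0)\in\mathcal{C}$.

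\medskip
\emph{Step 2: the estimate.} For any $(\phi,\A,u)\in\mathcal{C}$, equation \eqref{W2} with $\bv=\A$ reads
$$\|\curl\A\|_{\Omega_1}^2+\kappa\|q\A\phi\|_\Omega^2=\langle\B_0,\curl\A\rangle_{\Omega_1}+\kappa\langle-i\hbar\nabla\phi,q\A\phi\rangle_\Omega .$$
Applying $\langle f,g\rangle\le\frac12\|f\|^2+\frac12\|g\|^2$ to both terms on the right gives
\begin{equation}\label{bound}
\|\curl\A\|_{\Omega_1}^2\le\|\B_0\|_{\Omega_1}^2+\kappa\hbar^2\|\nabla\phi\|_\Omega^2 .
\end{equation}

\medskip
\emph{Step 3: the limit.} Take a minimizing sequence $(\phi_n,\A_n,u_n)$ in $\mathcal{C}$. The cost bounds $\nabla\phi_n$, $|\phi_n|^2$ and $u_n$ in $L^2$, and then \eqref{bound} and (F) bound $\A_n$ in $X$. A subsequence therefore converges weakly in $W^{1,2}(\Omega;\mathbb{C})\times X\times L^2(\partial\Omega;\mathbb{C})$ to some $(\phi_0,\A_0,u_0)$. By (R), $\phi_n\to\phi_0$ and $\A_n\to\A_0$ in $L^4$.

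Fix test functions $\psi$ and $\bv$. Multiplication is continuous from $L^4\times L^4$ to $L^2$, so the products
$$\A_n\phi_n,\qquad\A_n\psi,\qquad|\phi_n|^2,\qquad\phi_n^*\psi,\qquad\bv\phi_n$$
converge in $L^2(\Omega)$ to the corresponding products with index $0$. Thus, in each inner product of \eqref{W1} and \eqref{W2}, the first entry converges weakly and the second converges strongly. Both equations pass to the limit, and $(\phi_0,\A_0,u_0)\in\mathcal{C}$. Finally, each term of $J$ is a positive multiple of the squared $L^2$ norm of a weakly convergent sequence, so
$$J(\phi_0,\A_0,u_0)\le\liminf_{n\to\infty}J(\phi_n,\A_n,u_n)=\inf_{\mathcal{C}}J .$$
Hence $(\phi_0,\A_0,u_0)$ is a minimizer.
\end{proof}

\subsection*{The role of the natural boundary condition}

The following example plays no part in the proof above. It explains why \eqref{S2} cannot be imposed merely in the sense of distributions.

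\begin{prop}\label{example}
Let $\Omega=(-\frac12,\frac12)^3$, let $\Omega_1$ be the unit ball, and let $\alpha=\beta=1$ and $\phi_d=1$. Enlarge $\mathcal{C}$ by requiring \eqref{W2} only for $\bv\in C_c^\infty(\Omega_1;\mathbb{R}^3)$, or only for $\bv\in C_c^\infty(\Omega_1\setminus\partial\Omega;\mathbb{R}^3)$. There is $\B_0\in C_c^\infty(\Omega_1;\mathbb{R}^3)$ for which $J$ has no minimum on either enlarged set.
\end{prop}

\begin{proof}
Fix a unit vector $z$, and for $t\ge1$ put
$$\bH_t(x)=\frac{x\times z}{|x-tz|^3}=-\curl\frac{z}{|x-tz|}.$$
In $\Omega_1$ these fields are harmonic, divergence free and orthogonal to $x$. The field $\bH_1$ is not in $L^2(\Omega_1)$, since it has size $|x-z|^{-2}$ on an interior cone with vertex $z$. Choose a radial $\chi\in C_c^\infty(\Omega_1)$ equal to $1$ on $\Omega$, and set
$$\B_0=\curl(\chi\bH_1),\qquad \ba_t=\chi\bH_1-\bH_t\quad(t>1).$$
Then $\ba_t\in X$, $\curl\curl\ba_t=\curl\B_0$, and $\ba_t\to0$ uniformly on $\Omega$ as $t\downarrow1$.

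\medskip
\emph{The infimum is zero.} Up to a constant, the energy \eqref{energy} with applied field $\curl\ba_t$ is
$$E_t(\phi,\A)=\kappa^{-1}\|\curl(\A-\ba_t)\|_{\Omega_1}^2+\|D_\A\phi\|_\Omega^2+m\big\||\phi|^2-1\big\|_\Omega^2 .$$
Its sublevel sets in $W^{1,2}\times X$ are bounded, by (F), (R) and
\begin{equation}\label{grad}
\hbar\|\nabla\phi\|_\Omega\le\|D_\A\phi\|_\Omega+|q|\,\|\A\|_{L^4(\Omega)}\|\phi\|_{L^4(\Omega)} .
\end{equation}
It is weakly lower semicontinuous, as in Step 3, so it has a minimizer $(\phi_t,\A_t)$ in that space. This pair also minimizes $E_t$ on $W^{1,2}\times W^{1,2}$. Indeed, as in Step 1, any $\A\in W^{1,2}$ equals $\A'+\nabla g$ with $\A'\in X$ and $g\in W^{2,2}$, and $E_t(\phi,\A)=E_t(\exp(-iqg/\hbar)\phi,\A')$.

The Euler-Lagrange equations are \eqref{W1} with $u=0$ and \eqref{W2} with $\curl\ba_t$ in place of $\B_0$. This replacement has no effect when $\bv$ has compact support, so $(\phi_t,\A_t,0)$ belongs to both enlarged sets. As $t\downarrow1$,
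$$E_t(\phi_t,\A_t)\le E_t(1,\ba_t)=q^2\|\ba_t\|_\Omega^2\to0 .$$
Hence $|\phi_t|^2\to1$ in $L^2(\Omega)$, and $\A_t\to0$ in $L^4(\Omega)$ by (F) and (R). By \eqref{grad}, $\nabla\phi_t\to0$ in $L^2(\Omega)$. Thus $J(\phi_t,\A_t,0)\to0$.

\medskip
\emph{The infimum is not attained.} Suppose that a triple in either enlarged set has zero cost. Then $u=0$ and $\phi$ is a constant of modulus one, so \eqref{W1} with $\psi=\phi$ gives $\A=0$ in $\Omega$. The field
$$\bw=\A+(1-\chi)\bH_1\in W^{1,2}_{\mathrm{loc}}(\Omega_1;\mathbb{R}^3)$$
vanishes in $\Omega$, and so has zero trace on $\partial\Omega$. In the connected open set $G=\Omega_1\setminus\overline\Omega$ it satisfies $\dv\bw=0$ and $\curl\curl\bw=0$, so it is harmonic there.

By odd reflection, $\bw|_G$ extends harmonically across the interior of each face of the cube. On the face $x_j=\frac12$ its tangential derivatives vanish, so $\dv\bw=0$ gives $\partial_jw_j=0$. The harmonic function $w_j$ thus has zero Cauchy data on that face, and it vanishes in $G$ by analyticity. Since this holds for $j=1,2,3$, we get $\A=-(1-\chi)\bH_1\notin L^2(\Omega_1)$, a contradiction.
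\end{proof}

\section{Conclusion}

For weak solutions, and under the original assumptions on the domains and the data, the theorem of Botelho and Barros follows from three observations. The normal state is admissible, the cost controls the potential through \eqref{bound}, and the weak equations are stable under weak convergence. The argument places no sign condition on $\alpha$ or $\beta$. Convexity of $\Omega_1$ enters only through the Friedrichs inequality. Proposition \ref{example} shows that existence can fail if the natural boundary condition for the magnetic field is removed.

\end{document}
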